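# How Many Solutions Must Be Reported? List Size and Error Exponents in Stochastically Constrained Simulation Optimization on Finite Integer-Ordered Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stochastic constraints can be binding, a procedure that reports one solution generally cannot have exponentially small error probability on every instance. We ask how many solutions it must report instead. The domain is a finite subset of $\mathbb Z^d$, there are $c$ stochastic constraints, and replications are independent, identically distributed and sub-Gaussian. (i) For every problem class we characterize the least list size that gives exponential decay on all instances. (ii) On large enough boxes this size is $c(d+1)+1$ for affine constraints, $2^d$ for strictly convex constraints with a convex objective, and the whole domain under convexity alone. (iii) For a known objective and affine constraint sample paths, we compare with the error exponent available to a procedure that is told the right constraint relaxation. Attaining a fraction $\kappa<1$ of it takes a list of size
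$$(1+o(1))\,\frac{c\,d\log(N\sqrt d)}{\log(2/\sqrt\kappa-1)}$$
in the worst case over objectives and subsets of $\{0,\dots,N\}^d$, for fixed $c,\kappa$ and $d\to\infty$. A simple sequence of relaxed sample-path problems attains this size. (iv) In the same model, a list of polynomial size attains the full exponent, and any larger multiple requires a list exponential in $d$.

*Key words:* stochastic constraints; integer-ordered simulation optimization; subset selection; error exponents

## 1. INTRODUCTION

We study the problem

$$P:\quad \text{minimize } g(x)\quad\text{subject to}\quad h_i(x)\le 0,\ i=1,\dots,c,\qquad x\in\mathbb X,$$

where $\mathbb X\subset\mathbb Z^d$ is finite. An *instance* is an array $\theta=(g,h)=(g,h_1,\dots,h_c)$ whose feasible set $\mathcal F$ is nonempty. Its optimal value is $g^*$, and its set of global minimizers is $\mathscr G$.

An *oracle* generates independent and identically distributed replications of a random array $(G(x),H_1(x),\dots,H_c(x))_{x\in\mathbb X}$ with mean $\theta$. The entries of one replication may be dependent, as they are under common random numbers. The average of $m$ replications is $\hat\theta=(\hat g,\hat h)$.

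An *$\ell$-list procedure* maps $m$ replications, possibly with randomization, to a set $\mathcal L_m\subseteq\mathbb X$ that never has more than $\ell$ points. Its *exponent* on an oracle is

$$E=\liminf_{m\to\infty}-\frac1m\log\Pr\{\mathcal L_m\cap\mathscr G=\emptyset\}.$$

**Remark 1.** A replication costs at most $|\mathbb X|$ single-point simulation calls. Conversely, an adaptive algorithm making $w$ such calls can be run on $w$ replications. Whether a positive exponent is attainable therefore does not depend on how effort is counted or on whether sampling is adaptive. Numerical values of exponents always refer to replications.

### 1.1. Questions Considered

Let $\mathbb X=\{0,\dots,N\}$, $g(x)=x$ and $h(x)=b-x$, where $b$ is a mean demand observed with Gaussian noise. If $b=5$, the solution is $5$ and the constraint binds. If $b$ is slightly larger, the solution is $6$. A rule that reports $5$ with exponentially small error at $b=5$ also reports $5$ at slightly larger values of $b$, so it is inconsistent there.

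The cgR-SPLINE algorithm of Nagaraj and Pasupathy (n.d.) handles this difficulty by relaxing the sampled constraints by an amount of order $m^{-\delta}$, where $0<\delta<1/2$. This gives consistency, with sub-exponential error bounds of the form $\exp(-c'm^{1-2\delta})$. Those authors also observe in experiments that most of the effort goes into choosing among a handful of points.

Their observation suggests reporting the handful. In the example, round the estimate $\hat b$ to the nearest integer $k$ and report $\{k,k+1\}$. This list contains the solution whenever $|\hat b-b|<1/2$, so its error probability is exponentially small for every $b$. In $d$ dimensions, however, one binding hyperplane can contain exponentially many lattice points, and it is no longer clear that a short list exists.

**Q.1** For a given class of instances, what is the least list size that gives a positive exponent on every instance?

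**Q.2** How does the necessary list size grow with the exponent demanded?

## 2. COMPETING METHODS

Without stochastic constraints, one sample-path solution already converges exponentially on a finite domain (Kleywegt et al. 2001). With them, Wang and Ahmed (2008) obtain exponential bounds up to a fixed feasibility tolerance. Vanishing relaxations (Nagaraj and Pasupathy n.d., Lew et al. 2022) remove the tolerance in the limit. Constrained ranking and selection and its bandit counterparts provide exponents for selecting one system (Hunter and Pasupathy 2013, Faizal and Nair 2022, Bian and Tan 2025). These exponents degenerate when a constraint binds at the solution.

Subset selection goes back to Gupta (1965). Recent screening methods exploit functional structure (Eckman et al. 2022) and accommodate stochastic constraints (Zhao and Eckman 2026). They fix a confidence level and return a subset of random size. We cap the size and ask for the rate. We know of no earlier answer to Q.1 or Q.2.

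Lists are also classical in coding theory (Elias 1957), and Park and Lee (2026) give list exponents for finitely many hypotheses. The closest analogue of our general characterization is the recursive criterion of Charikar et al. (2025) for list identification of languages. In their setting a list makes identification possible. Here one solution can be identified consistently, and the list improves the rate. Our recursion uses iterated closures, as in Hausdorff's difference hierarchy and the mind-change bounds of Luo and Schulte (2006).

Several tools are borrowed.

- The parity argument behind $2^d$ is the one familiar from the Doignon–Bell–Scarf theorem (Doignon 1973, Bell 1977, Scarf 1977).
- The longest doubling sequence of subset sums of $d$ reals has length about $\frac12d\log_2d$. The upper bound is due to Goemans. The lower bound is due to Goldmann, using a method of Håstad (1994); see Radzik (1998) and Goemans et al. (2017). Lemmas 2 and 3 extend this fact to general ratios and boxes, and Lemma 3 uses the same Fourier idea.
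- The determinant arguments in the Appendix follow the analysis of eluder dimension in Russo and Van Roy (2013).

## 3. SUMMARY

Write $v(x)=\max_ih_i(x)$. Call $x$ a *rival* if it is infeasible and $g(x)\le g^*$, and define the *gap*

$$\gamma=\min\{v(x):x\text{ is a rival}\}\in(0,\infty].$$

This is a version of the loser gap of Beier and Vöcking (2006). It is at least the constant $h_*$ of Nagaraj and Pasupathy, the smallest positive constraint value.

A user who knew $\gamma$ would relax the constraints by $\gamma/2$. Our algorithm, LADDER, tries a geometrically decreasing sequence of relaxations and reports the solution of each. Although $\gamma$ may be arbitrarily small, affine constraints on a box allow only a limited number of distinct solutions to appear.

### 3.1. Overview of Main Results

Theorem 1 gives a finite-sample error bound for LADDER. Theorem 2 answers Q.1 for every class of instances. Theorem 3 evaluates the answer for affine, strictly convex and convex constraints, and for local minimization. Theorem 4 answers Q.2 for a known objective and affine sample paths. For fixed $c$, it shows that the exponent available when $\gamma$ is known is exactly the threshold between polynomial and exponential worst-case list size.

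## 4. NOTATION AND CONVENTION

(i) $\|\cdot\|$ is the largest absolute entry of an array indexed by $\mathbb X$. (ii) Logarithms are natural, and $\min\emptyset=\infty$. (iii) $D(Q\|P)$ is Kullback–Leibler divergence. (iv) For a family $\mathcal A$ of nonempty sets, $\tau(\mathcal A)$ is the least size of a set meeting all of them. (v) A function on $\mathbb X$ is affine, convex or strictly convex if it is the restriction of such a function on $\mathbb R^d$. (vi) $\hat v(x)=\max_i\hat h_i(x)$. (vii) Superscripts enumerate points, subscripts denote coordinates, and $\mathbf e_i$ is a unit vector. (viii) $c,d,N$ are positive integers.

## 5. LADDER OVERVIEW AND LISTING

As in cgR-SPLINE, the basic object is the relaxed sample-path problem

$$P(m,\epsilon):\quad\text{minimize }\hat g(x)\quad\text{subject to}\quad\hat v(x)\le\epsilon,\quad x\in\mathbb X.$$

All of these problems use the same $m$ replications.

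**Algorithm LADDER**

**Require:** a ratio $\rho>1$. **Ensure:** a list $\mathcal L_m$.

1. Set $\epsilon=\infty$ and $\mathcal L_m=\emptyset$.
2. If $P(m,\epsilon)$ is infeasible, stop. Otherwise append one of its global minimizers $x$ to $\mathcal L_m$.
3. If $\hat v(x)\le0$, stop. Otherwise set $\epsilon=\hat v(x)/\rho$ and go to Step 2.

The algorithm terminates because $\hat v$ strictly decreases along the list. It uses neither the gap nor a variance estimate.

## 6. MAIN RESULTS

The following assumption holds throughout.

**Assumption 1.** *For some $\sigma>0$, every entry $Y$ of a replication satisfies $\mathrm E\,e^{t(Y-\mathrm EY)}\le e^{\sigma^2t^2/2}$ for all real $t$.*

By Chernoff's bound, each entry of $\hat\theta$ deviates from its mean by $t$ or more with probability at most $2e^{-mt^2/(2\sigma^2)}$.

All our lower bounds rest on a standard change of measure.

**Lemma 1.** *Suppose an $\ell$-list procedure has exponents $E_1,\dots,E_K$ on oracles with laws $P_1,\dots,P_K$ and solution sets $A_1,\dots,A_K$. If some law $Q$ satisfies $D(Q\|P_k)<E_k$ for all $k$, then $\ell\ge\tau(\{A_1,\dots,A_K\})$.*

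*Proof.* Fix $k$ and choose $a$ with $D(Q\|P_k)<a<E_k$. Let $B_m$ be the event $\mathcal L_m\cap A_k=\emptyset$. Then

$$Q^m(B_m)\le Q^m\{\log(dQ^m/dP_k^m)>ma\}+e^{ma}P_k^m(B_m).$$

The first term tends to zero by the law of large numbers, and the second because $a<E_k$. Under $Q$, the list therefore meets every $A_k$ with probability tending to one. □

A *$\rho$-ladder* is a sequence of points on which some affine function takes positive values, each at least $\rho$ times the one before. Let $\Lambda(\rho)=\Lambda(\rho,d,N)$ be the greatest length of a $\rho$-ladder in $\{0,\dots,N\}^d$. The next two lemmas are proved in the Appendix.

**Lemma 2.** *Let $\rho>1$ and $n=d+1$. The length $L$ of a $\rho$-ladder in $\{0,\dots,N\}^d$ satisfies*

$$\rho^{2(L-n)}\le(1+LN^2)^n\tag{1}$$

*and*

$$\frac Ln\le2+\frac{1}{\log\rho}\log\frac{nN^2}{\log\rho}.\tag{2}$$

**Lemma 3.** *For $\rho>1$,*
$$\Lambda(\rho)\ge \frac{d\,\log\big((\rho-1)N\sqrt d/8\big)}{\log\rho}-d.$$

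Take logarithms in (1) and bound the $L$ on its right side by (2). Together with Lemma 3, this gives

$$\Lambda(\rho)=(1+o(1))\,\frac{d\log(N\sqrt d)}{\log\rho}\tag{3}$$

for fixed $\rho$ as $d\to\infty$, uniformly in $N$.

**Theorem 1.** *Let $\lambda=\min\{g(x)-g^*:g(x)>g^*\}$. LADDER lists a global minimizer whenever $\|\hat h-h\|\le\gamma/(1+\rho)$ and $\|\hat g-g\|<\lambda/2$. Hence*

$$\Pr\{\mathcal L_m\cap\mathscr G=\emptyset\}\le2c|\mathbb X|\exp\Big(-\frac{m\gamma^2}{2\sigma^2(1+\rho)^2}\Big)+2|\mathbb X|\exp\Big(-\frac{m\lambda^2}{8\sigma^2}\Big),$$

*and the second term is absent if $g$ is known. If $\mathbb X\subseteq\{0,\dots,N\}^d$ and the sample paths $H_i(\cdot)$ are affine, then $|\mathcal L_m|\le1+c\Lambda(\rho)$.*

*Proof.* Fix $x^*\in\mathscr G$ and put $b=\gamma/(1+\rho)$. Under the stated conditions, $\hat v(x^*)\le b$, and every rival has $\hat v\ge\gamma-b=\rho b$.

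Suppose Step 2 is reached with $\epsilon\ge b$, as it is initially. Then $x^*$ is feasible for $P(m,\epsilon)$, so the listed point $x$ has $\hat g(x)\le\hat g(x^*)$. It follows that $g(x)\le g^*$, so $x$ is either optimal or a rival. If it is a rival, the algorithm returns to Step 2 with $\epsilon=\hat v(x)/\rho\ge b$. Since the algorithm terminates, it must list an optimal point. The probability bound is a union bound.

For the last claim, assign each listed point with $\hat v>0$ to a constraint attaining $\hat v$. The points assigned to one constraint, read backward, form a $\rho$-ladder. At most one listed point has $\hat v\le0$. □

### 6.1. The Least List Size for an Exponential Rate

Let $\Theta$ be any nonempty class of instances on $\mathbb X$. Let $S(\theta)\ne\emptyset$ be the set of correct answers, which is $\mathscr G$ unless stated otherwise. Exponents and Lemma 1 apply to any such $S$. The *list number* $\ell(\Theta)$ is the least $\ell$ for which one $\ell$-list procedure has a positive exponent on every oracle with mean in $\Theta$.

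For distinct subsets $A_1,\dots,A_k$ of $\mathbb X$, define

$$\Theta[A]=\{\theta\in\Theta:S(\theta)=A\},\qquad\Theta[A_1,\dots,A_k]=\Theta[A_1]\cap\operatorname{cl}\Theta[A_2,\dots,A_k].$$

Call $(A_1,\dots,A_k)$ a *cascade* if $\Theta[A_1,\dots,A_k]\ne\emptyset$. In words, an arbitrarily small perturbation of some instance changes its solution set from $A_1$ to $A_2$, a further arbitrarily small perturbation changes it to $A_3$, and so on.

**Theorem 2.** *The list number $\ell(\Theta)$ equals the maximum of $\tau(\{A_1,\dots,A_k\})$ over all cascades. The lower bound holds even if replications are known to have the form $\theta+W$, for any fixed centered Gaussian $W$ whose support is the span of $\Theta-\Theta$.*

*Proof.* We first prove the upper bound. There are finitely many sets $\Theta[A_1,\dots,A_k]$. For each $\theta\in\Theta$, choose $r(\theta)>0$ so that the open ball of radius $2r(\theta)$ about $\theta$ meets only those sets whose closure contains $\theta$. Report a smallest set meeting every member of

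$$\mathcal A=\{S(\theta):\theta\in\Theta,\ \|\hat\theta-\theta\|<r(\theta)\}.$$

This rule is measurable, since each condition $A\in\mathcal A$ defines an open set of values of $\hat\theta$. It errs at $\theta$ only if $\|\hat\theta-\theta\|\ge r(\theta)$, so its exponent is positive.

It remains to show that a nonempty $\mathcal A$ can be ordered as a cascade. Choose a witness $\theta_j$ for each member $A_j$, and order them so that $r(\theta_1)\ge\dots\ge r(\theta_k)$. Then $\|\theta_j-\theta_{j+1}\|<2r(\theta_j)$. If $\theta_{j+1}\in\Theta[A_{j+1},\dots,A_k]$, the choice of $r(\theta_j)$ places $\theta_j$ in the closure of that set, and so $\theta_j\in\Theta[A_j,\dots,A_k]$. Backward induction finishes the argument.

For the lower bound, let $P_\theta$ be the law of $\theta+W$, and suppose a procedure has exponent $E(\theta)>0$ on each $P_\theta$. The set

$$U(\theta)=\{\theta'\in\Theta:D(P_{\theta'}\|P_\theta)<E(\theta)\}$$

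is relatively open and contains $\theta$. Given a cascade, choose successively

$$\theta_j\in\Theta[A_j,\dots,A_k]\cap U(\theta_1)\cap\dots\cap U(\theta_{j-1}).\tag{4}$$

The next choice is always possible, because $\theta_j$ lies both in the closure of $\Theta[A_{j+1},\dots,A_k]$ and in the open set $\bigcap_{i\le j}U(\theta_i)$. Now apply Lemma 1 with $Q=P_{\theta_k}$. □

**Theorem 3.** *In each case, let $\Theta$ consist of all instances of the stated form.*

*(i) If $g$ is unrestricted and each $h_i$ lies in a given linear space $V_i$ of functions, then $\ell(\Theta)\le1+\sum_i\dim V_i$. For affine constraints on $\mathbb X=\{0,\dots,N\}^d$ with $N\ge2c$,*
$$\ell(\Theta)=c(d+1)+1.$$

*(ii) Suppose $\mathbb X$ is the set of lattice points of a convex set, $g$ is convex, and every $h_i$ is strictly convex. Then $\ell(\Theta)\le2^d$, with equality if $\mathbb X\supseteq\{0,1\}^d$. The upper bound is attained by running LADDER and keeping only the last point from each residue class modulo $2$.*

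*(iii) If $g$ and the $h_i$ are only required to be convex, then $\ell(\Theta)=|\mathbb X|$.*

*(iv) Suppose $g$ is known, the constraints are unrestricted, and $S(\theta)$ is the set of feasible points with no strictly better feasible neighbor, for a given neighborhood structure. Then $\ell(\Theta)$ is the greatest number of points on a path that moves from neighbor to neighbor with $g$ strictly decreasing.*

*The lower bounds in (i)–(iii) hold even for a suitable known linear objective.*

*Proof.* We use two observations about cascades.

*Persistence.* Repeat the selection (4), now taking $U(\theta)$ to be the open set on which all inequalities $h_i(x)>0$, $h_i(x)<0$ and $g(x)<g(y)$ that hold at $\theta$ still hold. Every cascade is thus realized by instances $\theta_1,\dots,\theta_k$ along which these inequalities persist. In particular, the feasible sets decrease.

*Perturbation.* Suppose $A_0,\dots,A_k$ are distinct. Suppose also that $\theta_0+\delta_1\phi_1+\dots+\delta_j\phi_j\in\Theta[A_j]$ for $j=0,\dots,k$, whenever each $\delta_i>0$ is small enough given its predecessors. Letting $\delta_k,\delta_{k-1},\dots$ tend to zero in turn shows that $(A_0,\dots,A_k)$ is a cascade. We call this perturbing by $\phi_1,\dots,\phi_k$.

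*(i)* Take a persistent realization of a cascade. While the feasible set is unchanged, the solution sets decrease, so one point meets all of them. It suffices to bound the number of changes of the feasible set.

Let $V_i^j$ consist of the functions in $V_i$ that vanish wherever constraint $i$ of $\theta_j$ vanishes. By persistence, $V_i^j\subseteq V_i^{j+1}$. If $x$ becomes infeasible at step $j+1$, some constraint $i$ changes from zero to positive at $x$. That new constraint function belongs to $V_i^{j+1}\setminus V_i^j$. Each change therefore increases $\sum_i\dim V_i^j$, and there are at most $\sum_i\dim V_i$ changes.

For the lower bound, let $g(x)=\sum_k(N+1)^{d-k}x_k$, which orders the box lexicographically. Start with all constraints identically zero, so that the solution is $0$. For $i=1,\dots,c$ in turn, put $a=(2i-1,1,\dots,1)$ and perturb $h_i$ by

$$a_1-x_1,\quad\dots,\quad a_d-x_d,\quad1.$$

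After $k\le d$ of these steps, constraint $i$ requires $(x_1,\dots,x_k)\ge(a_1,\dots,a_k)$ lexicographically. The unique solution is then $(a_1,\dots,a_k,0,\dots,0)$. After the last step it is $a+\mathbf e_d$. This gives a cascade of $c(d+1)+1$ distinct singletons.

*(ii)* Choose $0<\delta\le\gamma/(1+\rho)$ so that $2\delta$ is less than every nonzero $|h_i(x)|$ and $|g(x)-g(y)|$. The event $\|\hat\theta-\theta\|<\delta$ fails with exponentially small probability. On this event LADDER lists an optimal point $x$, by Theorem 1.

Let $x'$ be the last listed point congruent to $x$ modulo $2$. Since $\hat v(x')\le\hat v(x)<\delta$, the point $x'$ is feasible. If it were not optimal, the midpoint $y=(x+x')/2\in\mathbb X$ would satisfy $g(y)<g(x')$ and $v(y)<0$. The same inequalities would hold for $\hat g$ and $\hat v$, contradicting the choice of $x'$ in Step 2.

For the lower bound, take $g(x)=\sum_k2^kx_k$, $h_1(x)=\sum_kx_k(x_k-1)$, and $h_i=h_1-1$ for $i>1$. The feasible set is $\{0,1\}^d$. For each vertex except the last, in increasing order of $g$, perturb $h_1$ by a smooth compactly supported function that equals $1$ at that vertex and $0$ at all other lattice points. Small perturbations preserve strict convexity. The $2^d$ vertices become the unique solution in turn.

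*(iii)* Take a linear $g$ that is one-to-one on $\mathbb X$, and number the points $x^1,x^2,\dots$ in increasing order of $g$. Start from zero constraints and perturb $h_1$ by $\max\{g(x^{j+1})-g(x),0\}$ for $j=1,\dots,|\mathbb X|-1$. Every point becomes the unique solution in turn.

*(iv)* Let $\mathcal F_1\supseteq\dots\supseteq\mathcal F_k$ be the feasible sets of a persistent realization. Descend to a local minimizer within $\mathcal F_k$, continue from there within $\mathcal F_{k-1}$, and so on. The result is one decreasing path that meets every solution set.

Conversely, let the constraints be zero on a longest decreasing path and one elsewhere. Perturb $h_1$ by the indicators of its points, starting from the lowest and omitting the highest. Each point of the path becomes the unique local minimizer in turn. □

### 6.2. List Size and the Value of the Exponent

We now work in the *linear model*. Here $\mathbb X\subseteq\{0,\dots,N\}^d$, the objective is known, the sample paths $H_i(\cdot)$ are affine, and $\sigma$ is fixed.

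If the gap is known to be at least $\gamma$, a solution of $P(m,\gamma/2)$ is wrong only when $\|\hat h-h\|\ge\gamma/2$. Its exponent is therefore at least $\gamma^2/(8\sigma^2)$.

No single-solution procedure with this knowledge can guarantee more. To see this, take $\mathbb X=\{0,1\}$, $g(x)=x$ and $H(x)=B-\gamma x$, where $B$ is Gaussian with variance $\sigma^2$ and mean $0$ or $\gamma$. Then apply Lemma 1, giving $B$ mean $\gamma/2$ under $Q$.

We therefore say that a procedure, which is not told the gap, has *efficiency $\kappa$* if

$$E\ge\kappa\,\frac{\gamma^2}{8\sigma^2}$$

on every oracle of the linear model with the given $\mathbb X$ and $g$. Let $\ell_\kappa(c,d,N)$ be the least $\ell$ such that every choice of $\mathbb X$ and $g$ admits an $\ell$-list procedure with efficiency $\kappa$.

The next lemma reduces the study of $\ell_\kappa$ to a deterministic problem. Let $V$ be the space of $c$-tuples of affine functions on $\mathbb X$. For $f\in V$, call a feasible system $h\in V$ *plausible* if

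$$\|h-f\|<\tfrac12\sqrt\kappa\,\gamma(h).$$

Let $\mathcal A_\kappa(f)$ be the family of solution sets of plausible systems.

**Lemma 4.** *For given $\mathbb X$, $g$ and $\kappa>0$, the least list size with efficiency $\kappa$ is $\max_{f\in V}\tau(\mathcal A_\kappa(f))$. The lower bound needs only Gaussian oracles.*

*Proof.* Report a smallest set meeting every member of $\mathcal A_\kappa(\hat h)$. This rule errs only if $\|\hat h-h\|\ge\sqrt\kappa\gamma/2$, so it has efficiency $\kappa$.

Conversely, fix $f$ and choose one plausible system $h^k$ for each member of $\mathcal A_\kappa(f)$. Let $\gamma_k$ be its gap. Write $h^k=f+t_ku^k$, where $t_k=\|h^k-f\|$ and $\|u^k\|\le1$. Choose $\eta\in(0,1)$ so that $t_k^2/(1-\eta)<\kappa\gamma_k^2/4$ for every $k$.

Let $W$ be a centered Gaussian with support $V$ and entry variances at most $\sigma^2$. Let $Z$ be an independent standard normal variable. For $T>0$, let $Q$ be the law of $Tf+W$, and let $P_k$ be the law of

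$$Th^k+\sqrt\eta\,W+\sigma\sqrt{1-\eta}\,Zu^k.$$

Each $P_k$ belongs to the model. It has the same solution set as $h^k$ and has gap $T\gamma_k$. Its covariance $\Sigma_k$ is nonsingular on $V$ and dominates $\sigma^2(1-\eta)u^k(u^k)^\top$. Hence $(u^k)^\top\Sigma_k^{-1}u^k\le1/(\sigma^2(1-\eta))$. The formula for Gaussian divergence gives

$$D(Q\|P_k)\le\frac{T^2t_k^2}{2\sigma^2(1-\eta)}+C,$$

where $C$ does not depend on $T$. For large $T$, this is less than $\kappa T^2\gamma_k^2/(8\sigma^2)$ for every $k$, and Lemma 1 applies. □

**Theorem 4.** *Fix $c$. In the linear model the following hold.*

*(i) If $N\ge2c$, then $\ell_\kappa(c,d,N)=c(d+1)+1$ for all $\kappa>0$ below a threshold depending on $d$ and $N$.*

*(ii) For fixed $0<\kappa<1$, as $d\to\infty$ and uniformly in $N$,*
$$\ell_\kappa(c,d,N)=(1+o(1))\,\frac{c\,d\log(N\sqrt d)}{\log(2/\sqrt\kappa-1)}.$$
*LADDER with $\rho=2/\sqrt\kappa-1$ attains this size.*

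*(iii) At $\kappa=1$, we have $\ell_1(c,d,N)\le C_c\,d^{1+3c/2}\log^{5/2}(2dN)$, where $C_c$ depends only on $c$.*

*(iv) For each $\kappa>1$ there is an integer $q$ such that $\ell_\kappa(c,d,N)\ge2^{\lfloor d/q\rfloor}$ for all $d$ and $N$.*

For example, LADDER with $\rho=2$ has efficiency $4/9$. On binary domains it reports at most $(\frac12+o(1))\,cd\log_2d$ points, and no procedure with that efficiency has a smaller worst-case leading constant.

*Proof of Theorem 4(i).* By Theorem 1, LADDER has efficiency $4/(1+\rho)^2$. If $\rho^2>(1+(d+2)N^2)^{d+1}$, then (1) excludes ladders of length $d+2$. The list then has at most $c(d+1)+1$ points. The matching lower bound is that of Theorem 3(i) with its known objective. For that class, the Gaussian noise in Theorem 2 is affine and can be scaled to lie in the model. □

*Proof of Theorem 4(ii).* Put $\rho=2/\sqrt\kappa-1$. The upper bound follows from Theorem 1 and (3).

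For the lower bound, fix $r>\rho$ and an integer $q\ge2$ with $r^q\ge r+2$. Let $z^1,\dots,z^L$ be a longest $r$-ladder in $\{0,\dots,N\}^{d-c-q}$, with affine function $\psi$. Write points as $x=(z,y,w)$, where $y$ has $c$ coordinates and $w$ has $q$ coordinates indexed modulo $q$. For $k=(i-1)L+j$, with $1\le i\le c$ and $1\le j\le L$, set

$$x^k=(z^j,\mathbf e_i,\mathbf e_{k\bmod q}),\qquad g(x^k)=-k,\qquad t_k=T^i\psi(z^j).$$

Let $\mathbb X$ consist of these $cL$ points. Take $T$ so large that $t_{k+1}\ge rt_k$ for all $k$. Define $f_i(x)=T^i\psi(z)-M(1-y_i)$, with $M$ so large that $\max_if_i(x^k)=t_k$ for all $k$.

The affine function $u^k(x)=1-2w_{k\bmod q}$ equals $-1$ at $x^l$ if $l\equiv k\pmod q$, and $+1$ otherwise. Consider the system $h^k$ given by $h_i^k=f_i+t_ku^k$. Under it, $x^k$ is feasible with a binding constraint. For $l>k$, the violation at $x^l$ is

$$\begin{cases}t_l+t_k\ge(r+1)t_k,&l\not\equiv k\pmod q,\\ t_l-t_k\ge(r^q-1)t_k\ge(r+1)t_k,&l\equiv k\pmod q.\end{cases}$$

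Thus $x^k$ is the unique solution, and $\gamma(h^k)\ge(r+1)t_k$. Consequently

$$\|h^k-f\|=t_k<\frac{\gamma(h^k)}{1+\rho}=\tfrac12\sqrt\kappa\,\gamma(h^k).$$

All $cL$ systems are plausible for the same $f$. Lemma 4 gives $\ell_\kappa\ge c\,\Lambda(r,d-c-q,N)$. Apply (3), and then let $r$ decrease to $\rho$. □

The proof of part (iii) is in the Appendix.

*Proof of Theorem 4(iv).* Choose $\eta\in(0,1)$ with $\sqrt\kappa(1-\eta)>1$, and an integer $q$ with $q^\eta\ge4$. Put $s=\lfloor d/q\rfloor$, and assume $s\ge1$, since otherwise the claim is trivial.

A word of length $s$ over $q$ letters agrees in more than $\eta s$ positions with at most $2^sq^{(1-\eta)s}$ words. The greedy Gilbert–Varshamov construction therefore gives at least $q^{\eta s}/2^s\ge2^s$ words with pairwise agreement at most $\eta s$. Encode each letter as a unit vector and pad with zeros. The resulting points $x^k\in\{0,1\}^d$ form $\mathbb X$. Take any objective.

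Let every constraint of $h^k$ be $1-x^k\cdot x/s$. On $\mathbb X$, this function takes values in $[0,1]$, vanishes at $x^k$, and is at least $1-\eta$ elsewhere. So $x^k$ is the unique solution and $\gamma(h^k)\ge1-\eta$. Every $h^k$ is plausible for $f\equiv1/2$, and Lemma 4 applies. □

**Remark 2.** The lower bound in Lemma 4 uses covariances that vary with the instance, and gaps that are large relative to $\sigma$. Neither feature is needed in Theorem 4(ii) when $\kappa\le4/9$. In that range we may take $q=2$, so that $u^k=\pm u^1$ on $\mathbb X$. Adding the single known noise $\sigma Zu^1$ to every constraint gives $D(Q\|P_k)=t_k^2/(2\sigma^2)$. Lemma 1 then applies after any positive rescaling of the means.

## 7. CONCLUDING REMARKS

Binding constraints prevent exponentially reliable selection of one solution. With affine or strictly convex structure, they still allow an exponentially reliable reduction to a list whose size does not depend on the size of the domain. Three matters remain open.

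(i) We have not determined the order of $\ell_1$. It is polynomial for fixed $c$, and Theorem 4(ii) implies that it grows faster than $d\log(N\sqrt d)$.

(ii) Theorem 4 is a worst-case statement over noise laws. For $\kappa>4/9$, a known covariance might permit shorter lists.

(iii) Our bounds concern sampling, and we report no numerical experiments. LADDER solves each sample-path problem globally, and the rules in Theorem 2 and Lemma 4 need not be computationally efficient. We have not analyzed LADDER with a multistart local solver in Step 2.

## Appendix. Proofs of Lemmas and Theorems

*Proof of Lemma 2.* Write $y^j=(1,x^j)\in\mathbb Z^n$, and let the ladder values be $t_j=a\cdot y^j$. Put $M_j=\sum_{i\le j}y^i(y^i)^\top$. Let $\Delta_j$ be the product of the nonzero eigenvalues of $M_j$, with $\Delta_0=1$.

If $y^j$ lies outside the span of its predecessors, a Schur complement shows that $\Delta_j/\Delta_{j-1}$ is its squared distance from that span. There are at most $n$ such steps. The product of their factors is the Gram determinant of independent integer vectors, so it is at least $1$.

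At every other step, $\Delta_j/\Delta_{j-1}=1+(y^j)^\top M_{j-1}^+y^j$, where $M^+$ is the pseudoinverse. By Cauchy–Schwarz,

$$(y^j)^\top M_{j-1}^+y^j\ge\frac{(a\cdot y^j)^2}{a^\top M_{j-1}a}=\frac{t_j^2}{\sum_{i<j}t_i^2}\ge\rho^2-1.$$

Hence $\rho^{2(L-n)}\le\Delta_L\le\det(I+M_L)\le(1+LN^2)^n$, where the last step is Hadamard's inequality. This proves (1).

Put $z=L/n$ and $s=\log\rho$. By (1),
$$z\le1+\frac{\log z+\log(2nN^2)}{2s}.$$
Substituting $\log z\le sz-1-\log s$ and rearranging gives (2). □

*Proof of Lemma 3.* We construct linear functionals $\phi_1,\dots,\phi_d$, positive numbers $K_1,\dots,K_d$, and points $x^{p,k}$ of the box such that

$$\phi_p(x^{p,k})=k,\qquad\phi_{p'}(x^{p,k})=0\ \text{ for }p'>p,\tag{5}$$

for every integer $1\le k\le K_p$.

First let $d=2^s$, and regard points as functions of $\omega\in\{-1,1\}^s$. Enumerate the subsets $\alpha_1,\dots,\alpha_d$ of $\{1,\dots,s\}$ in order of nondecreasing size. Set

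$$\chi_p(\omega)=\prod_{i\in\alpha_p}\omega_i,\qquad\phi_p(x)=2^{|\alpha_p|-s}\sum_\omega x(\omega)\chi_p(\omega),\qquad K_p=N2^{|\alpha_p|-1}.$$

Consider functions that depend only on the coordinates in $\alpha_p$ and vanish where $\chi_p=-1$. Such a function has at least $2^{|\alpha_p|-1}$ free values in $\{0,\dots,N\}$. Choose them to sum to $k$, and call the result $x^{p,k}$. Then (5) holds, because each later subset contains a coordinate outside $\alpha_p$. Moreover, $\sum_p\log K_p=d\log(N\sqrt d/2)$.

For general $d$, split the coordinates into blocks whose sizes $d_b$ are the distinct powers of two summing to $d$. Concatenate the constructions, extending points by zeros. Since

$$\sum_bd_b\log(d/d_b)\le d\sum_{j\ge0}2^{-j}(j+1)\log2=4d\log2,$$

we obtain $\sum_p\log K_p\ge d\log(N\sqrt d/8)$.

Now let $k_1=1$ and $k_{j+1}=\lfloor\rho k_j\rfloor+1$. Then $k_{j+1}>\rho k_j$ and $k_j<\rho^j/(\rho-1)$. At least $\log((\rho-1)K_p)/\log\rho-1$ of the $k_j$ are therefore at most $K_p$.

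By (5), the function $\psi=\sum_pT^p\phi_p$ satisfies $\psi(x^{p,k})=T^p(k+O(1/T))$. For large $T$, the points $x^{p,k_j}$ with $k_j\le K_p$, ordered by $p$ and then by $j$, form a $\rho$-ladder. Summing the counts over $p$ proves the lemma. □

The proof of Theorem 4(iii) needs one more fact.

**Lemma 5.** *Suppose a real $T\times T$ matrix $(p_{ji})$ has rank at most $R$ and entries in $[-B,B]$. If $p_{jj}\ge1$ for all $j$, and $p_{ji}^2\le1/(2T)$ for all $i<j$, then $2^T\le(1+2TRB^2)^R$.*

*Proof.* Choose a basis of columns spanning the largest volume. By Cramer's rule, the coefficient vector $y^i$ of column $i$ in this basis has entries in $[-1,1]$. Thus $p_{ji}=a^j\cdot y^i$, where $a^j$ is row $j$ restricted to the basis columns.

Put $M_j=I/(2RB^2)+\sum_{i\le j}y^i(y^i)^\top$. The hypotheses give $(a^j)^\top M_{j-1}a^j\le1$. Since $a^j\cdot y^j\ge1$, Cauchy–Schwarz yields $(y^j)^\top M_{j-1}^{-1}y^j\ge1$. So the determinant at least doubles at each step. Hadamard's inequality gives $\det M_T/\det M_0\le(1+2TRB^2)^R$. □

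*Proof of Theorem 4(iii).* By Lemma 4, it suffices to bound $\tau(\mathcal A_1(f))$ for a fixed $f$. Put $v_f=\max_kf_k$. For a plausible system with gap $\gamma$, feasible points have $v_f<\gamma/2$ and rivals have $v_f>\gamma/2$.

*Step 1: a set meeting all solution sets.* For each optimal value attained by a plausible system, choose a point minimizing $v_f$ among the points with that objective value. By the inequalities just noted, this point is optimal for every plausible system with that optimal value. The chosen points therefore meet every member of $\mathcal A_1(f)$.

Number them $x^1,\dots,x^L$ in increasing order of $g$. Let $h^j$ be a plausible system for which $x^j$ is optimal, and put $s_j=\gamma(h^j)/2$ and $t_j=v_f(x^j)$. For $i<j$, the point $x^i$ is a rival under $h^j$. Hence

$$t_j<s_j<t_i\qquad(i<j).\tag{6}$$

Discard the indices $1$ and $L$. For the remaining indices, $t_j>0$ and $s_j<\infty$.

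*Step 2: a partition.* Let $R=(d+1)^c$ and $B=2^c$. Let $T$ be the least positive integer with $2^T>(1+2TRB^2)^R$, so that $T=O_c(d^c\log(2d))$. Put $\eta=2^{-c}(2T)^{-1/2}$.

Repeatedly take the smallest remaining value $t$ and group the indices with $t_j\in[t,(1+\eta)t)$. The starting values of the groups increase by factors of at least $1+\eta$. Assigning each to a constraint attaining $v_f$, as in Theorem 1, shows that there are at most $c\Lambda(1+\eta)$ groups. Split each group into at most $2^c$ classes according to the set $J=\{k:f_k(x^j)>0\}$.

*Step 3: each class is small.* For $j$ in a class with set $J$, define

$$p_j(x)=\prod_{k\in J}\Big(1-\frac{h_k^j(x)-f_k(x)}{s_j}\Big).$$

By plausibility, each factor lies in $(0,2)$ on $\mathbb X$. At $x^j$ each factor exceeds $1$, because $h_k^j(x^j)\le0<f_k(x^j)$.

Now let $i<j$ belong to the same class. Since $x^i$ is a rival under $h^j$, some $k$ has $h_k^j(x^i)\ge2s_j$. Then $f_k(x^i)>s_j>0$, so $k\in J$. By (6) and the grouping,

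$$f_k(x^i)\le t_i<(1+\eta)t_j<(1+\eta)s_j.$$

Factor $k$ is therefore less than $\eta$ at $x^i$, and $0<p_j(x^i)<2^c\eta=(2T)^{-1/2}$.

The $p_j$ are polynomials of degree at most $c$, so the matrix $(p_j(x^i))$ has rank at most $R$. By Lemma 5 and the choice of $T$, a class cannot contain $T$ indices. Thus

$$L\le2+c\,2^c\,T\,\Lambda(1+\eta).$$

Finally, (2) gives $\Lambda(1+\eta)=O_c(d\sqrt T\log(2dN))$. Hence $L=O_c(d^{1+3c/2}\log^{5/2}(2dN))$. □

## References

Beier, R., B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* **35** 855–881.

Bell, D. E. 1977. A theorem concerning the integer lattice. *Studies in Applied Mathematics* **56** 187–188.

Bian, J., V. Y. F. Tan. 2025. Asymptotically optimal linear best feasible arm identification with fixed budget. arXiv:2506.02386.

Charikar, M., C. Pabbaraju, A. Tewari. 2025. A characterization of list language identification in the limit. arXiv:2511.04103.

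Doignon, J.-P. 1973. Convexity in cristallographical lattices. *Journal of Geometry* **3** 71–85.

Eckman, D. J., M. Plumlee, B. L. Nelson. 2022. Plausible screening using functional properties for simulations with large solution spaces. *Operations Research* **70** 3473–3489.

Elias, P. 1957. List decoding for noisy channels. Technical Report 335, Research Laboratory of Electronics, MIT.

Faizal, F. Z., J. Nair. 2022. Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768.

Goemans, M. X., S. Gupta, P. Jaillet. 2017. Discrete Newton's algorithm for parametric submodular function minimization. *Proceedings of IPCO 2017*.

Gupta, S. S. 1965. On some multiple decision (selection and ranking) rules. *Technometrics* **7** 225–245.

Håstad, J. 1994. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics* **7** 484–492.

Hunter, S. R., R. Pasupathy. 2013. Optimal sampling laws for stochastically constrained simulation optimization on finite sets. *INFORMS Journal on Computing* **25** 527–542.

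Kleywegt, A. J., A. Shapiro, T. Homem-de-Mello. 2001. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization* **12** 479–502.

Lew, T., R. Bonalli, M. Pavone. 2022. Sample average approximation for stochastic programming with equality constraints. arXiv:2206.09963.

Luo, W., O. Schulte. 2006. Mind change efficient learning. *Information and Computation* **204** 989–1011.

Nagaraj, K., R. Pasupathy. n.d. Stochastically constrained simulation optimization on integer-ordered spaces: The cgR-SPLINE algorithm. Manuscript submitted to *Operations Research*.

Park, H.-Y., S.-H. Lee. 2026. Optimal regret exponents for Bayesian statistical decision problems. arXiv:2606.08895.

Radzik, T. 1998. Fractional combinatorial optimization. D.-Z. Du, P. M. Pardalos, eds., *Handbook of Combinatorial Optimization*. Kluwer.

Russo, D., B. Van Roy. 2013. Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* **26**.

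Scarf, H. E. 1977. An observation on the structure of production sets with indivisibilities. *Proceedings of the National Academy of Sciences* **74** 3637–3641.

Wang, W., S. Ahmed. 2008. Sample average approximation of expected value constrained stochastic programs. *Operations Research Letters* **36** 515–519.

Zhao, J., D. J. Eckman. 2026. One-shot screening of simulated systems for acceptability. arXiv:2609.04400.
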